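# Kraft Inequalities for Single-Forward-Sequence Lumpings of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how far a finite Markov chain can be compressed by a lumping with the single forward $k$-sequence property, which guarantees a $k$th-order Markov chain with unchanged entropy rate. Such lumpings obey $k$ Kraft-type inequalities: one for walks, and one for each cycle length below $k$. We prove an approximate converse. For every chain and every $k\ge2$, the smallest marginal entropy therefore equals the value of a convex program, up to twice an average log-degree and a logarithmic term.

For fixed $k$ and bounded degrees, we determine the smallest alphabet up to a factor $1+o(1)$ for reversible chains, random walks on abelian groups, chains lifted to tuples, and almost all $d$-regular transition graphs with $d\ge 2$. In the last case it is $((d-1)d^{k-2}N)^{1/k}$ for $N$ states.

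**Index Terms**—lossless compression, Markov chain, lumping, Kraft inequality, harmonious coloring

## I. Introduction

Markov models of text or of chemical kinetics often have very many states, but few transitions per state. Merging states shrinks such a model, usually at the price of losing both information and the Markov property. Geiger and Temmel [1], [2] identified a condition that avoids this price, the single forward $k$-sequence property $\mathsf{SFS}(k)$. It asks that $k$ consecutive merged symbols determine the last $k-1$ states. The merged process is then Markov of order $k$ and has the original entropy rate.

In [1], the $\mathsf{SFS}(2)$-lumpings are found by a search, and the one with the smallest marginal entropy is selected. The lower bounds on the alphabet given there involve only out-degrees and the spectral radius, so they do not grow with the size of a sparse chain. Later work [3] treats the weaker single entry property, which does not make the output Markov. A related minimization problem is NP-complete [4]. None of these works predicts the outcome of the search. We ask: *which features of a chain decide how much compression is gained by raising the order $k$?*

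The answer involves two features, the walks on $k$ states and the cycles shorter than $k$. In Section III we turn them into Kraft-type inequalities with an approximate converse, valid for every chain and every $k$. This locates the smallest marginal entropy and the smallest alphabet, with errors depending on the degrees. Section IV gives asymptotically exact alphabet sizes for several classes of chains, when $k$ and the degrees are bounded. Section V compares two walks on a torus, and Section VI treats lifted $n$-gram models.

Two lines of earlier work are close to ours. Krieger's embedding theorem [5] also combines an entropy condition with conditions on periodic points. Its encoder may read a long window, whereas ours reads one sample and the decoder's window is prescribed. Furthermore, distinguishing all edges of a graph by the colors of their ends is known as harmonious coloring. Edwards found the asymptotically optimal number of colors for graphs of bounded degree [6] and studied the directed version [7]. For uniform hypergraphs of bounded degree, local-lemma-type methods give bounds within a constant factor [8], [9], and sharp asymptotics were obtained for fragmentable classes [10]. We build on these ideas. Our setting adds walks that revisit states, unequal probabilities, and a first state that need not be recovered.

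## II. Preliminaries & Notation

Let $\mathbf X$ be a stationary Markov chain on a set $\mathcal X$ of $N$ states. We assume only that its marginal distribution $\mu$ is positive, as it is for irreducible chains. Thus every state has a predecessor and a successor. The adjacency matrix of the transition graph is $\mathbf A$.

We write $d^-(x)$ for the in-degree of $x$, and $d$ for the largest of all in- and out-degrees. The *local degree* $\delta(x)\le d$ is the largest in- or out-degree among $x$, its predecessors and its successors.

A *walk of length $r$* is a realizable sequence $\mathbf x=(x_1,\dots,x_r)$ of $r$ states. These walks form the set $\mathcal W_r$, of cardinality $W_r$. A walk is *closed* if there is a transition from its last state to its first, so there are $\operatorname{tr}\mathbf A^j$ closed walks of length $j$.

A *lumping* is a surjection $g:\mathcal X\to\mathcal Y$, applied to sequences coordinate-wise. We allow $g$ to be injective, and put $Y_n=g(X_n)$ and $M=|\mathcal Y|$. Finally, $[m]=\{1,\dots,m\}$, $\log$ is the binary logarithm, and $k\ge2$ throughout.

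## III. Previous Results & Extensions

We first restate the central notion of [1], [2] in terms of walks.

**Definition 1** (Single Forward Sequence). A lumping is $\mathsf{SFS}(k)$ iff any two walks of length $k$ with the same image agree in positions $2,\dots,k$. It is *$k$-injective* iff they agree in all positions.

An $\mathsf{SFS}(k)$-lumping preserves the entropy rate, yields a $k$th-order Markov chain, and separates the successors of every state [2, Props. 11 and 14]. It is also $\mathsf{SFS}(k+1)$. Let $M_k$ and $H_k$ be the minima of $M$ and of $H(Y_1)$ over all $\mathsf{SFS}(k)$-lumpings.

**Definition 2** (Admissible Weights). A function $q:\mathcal X\to(0,1]$, with diagonal matrix $\mathbf Q$, is *$k$-admissible* iff

$$\sum_{\mathbf x\in\mathcal W_k}\frac{q(x_1)\cdots q(x_k)}{d^-(x_2)}\le1 \tag{1}$$

and

$$\operatorname{tr}\big((\mathbf{QA})^j\big)\le1\qquad(1\le j<k). \tag{2}$$

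One may think of $\log(1/q(x))$ as the number of bits spent on state $x$.

**Proposition 1** (Kraft Inequalities). *If $g$ is $\mathsf{SFS}(k)$ and $p$ is a positive probability distribution on $\mathcal Y$, then $q=p\circ g$ is $k$-admissible.*

*Proof:* The walks with a given image $\mathbf y\in\mathcal Y^k$ share $x_2,\dots,x_k$, so there are at most $d^-(x_2)$ of them. They contribute at most $\prod_i p(y_i)$ to (1), and these products sum to one.

If a closed walk is repeated periodically, each of its states is the last entry of a window of length $k$. Hence $g$ is injective on the closed walks of any given length, which gives (2). ∎

Our first main result is a converse whose constant does not depend on $k$ or on the chain.

**Proposition 2** (Converse). *Let $q$ be $k$-admissible. Let $D$ and $m$ be integer-valued functions on $\mathcal X$ with*

$$D(x)\ge\delta(x),\qquad m(x)\ge64\,D(x)\max\{D(x),1/q(x)\}.$$

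*Then there are values $f(x)\in[m(x)]$ such that $g(x)=(D(x),m(x),f(x))$ is $k$-injective.*

*Proof:* See Appendix A. ∎

Define

$$K_k:=\min\{\mathbb E\log(1/q(X_1)) : q\text{ is $k$-admissible}\}.$$

In the variables $\log q(x)$, the objective is linear and the constraints are convex.

**Corollary 1** (Smallest Entropy). *For every chain and every $k$,*

$$K_k\le H_k\le\kappa+2\log(e\kappa),\qquad \kappa:=K_k+2\,\mathbb E\log\delta(X_1)+9 .$$

*If there is no closed walk of length less than $k$, the same bounds hold with $H(X_1)/k$ in place of $K_k$.*

*Proof:* For the lower bound, let $p$ in Proposition 1 be the distribution of $Y_1$.

For the upper bound, take an optimal $q$ and put $I=\lfloor\log\delta\rfloor+1$ and $J=6+2I+\lceil\log(1/q)\rceil$. Apply Proposition 2 with $D=2^I$ and $m=2^J$. Evaluated at $X_1$, both $I$ and $J$ are positive integers with mean at most $\kappa$, so each has entropy at most $\log(e\kappa)$. The claim follows from $H(Y_1)\le H(I)+H(J)+\mathbb EJ$.

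For the last statement, the lower bound follows from $H(X_k)\le H(Y_1,\dots,Y_k)\le kH(Y_1)$. For the upper bound, take $q=\mu^{1/k}/\delta$. Condition (2) is trivial. Condition (1) holds because $\prod_i\mu(x_i)^{1/k}\le\frac1k\sum_i\mu(x_i)$, and because $1/\delta$ sums to at most one over the successors, or the predecessors, of any state. Now argue as before with $J=6+2I+\lceil\frac1k\log(1/\mu)\rceil$. ∎

In particular, for chains of bounded degree without self-loops, the best $\mathsf{SFS}(2)$-lumping halves the marginal entropy, up to a logarithmic term. This holds for arbitrary transition probabilities.

To treat the alphabet, put

$$C_k:=\max_{1\le j<k}(\operatorname{tr}\mathbf A^j)^{1/j},\qquad \ell_k:=\max\{W_{k-1}^{1/k},C_k\},\qquad u_k:=\max\{W_k^{1/k},C_k\}.$$

**Corollary 2** (Smallest Alphabet). *For every chain and every $k$,*

$$\ell_k\le M_k\le\lceil64\,d\max\{d,\ell_k\}\rceil .$$

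*Proof:* The constant function $q=1/L$ is $k$-admissible iff $L\ge\ell_k$. Apply Proposition 1 with uniform $p$, and Proposition 2 with $D=d$ and constant $m$. ∎

The dependence on the degrees cannot be removed. If $d-1$ is a prime power and $N=d^2-d+1$, there is a $d$-set $B\subset\mathbb Z_N$ in which every nonzero residue occurs exactly once as a difference [14]. Translate $B$ so that $0\notin B$, and let the chain take uniform steps from $B$. Any two states have a common predecessor, so $M_k=N$ and $H_k=\log N$.

On the other hand, every residue is a sum of two elements of $B$ in at most two ways. Thus $\operatorname{tr}\mathbf A^j\le2Nd^{j-2}$ for $j\ge2$, which gives $\ell_k\le\sqrt2\,d$ and $K_k\le\log d+\frac12$. Corollary 2 is therefore tight here up to an absolute constant, and $H_k-K_k\ge\log d-O(1)$.

## IV. Sharp Bounds for a Fixed Order

In this section $d$ and $k$ are fixed and $N\to\infty$. Let $\hat M_k$ be the smallest alphabet of a $k$-injective lumping. Counting walks and closed walks gives $\hat M_k\ge u_k$. Asymptotically, there is no other obstruction.

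**Proposition 3** (Walks & Cycles). *For fixed $d$ and $k$, uniformly over all chains with in- and out-degrees at most $d$,*

$$\hat M_k=(1+o(1))\,u_k .$$

*In particular, $\ell_k\le M_k\le(1+o(1))u_k\le(1+o(1))d^{1/k}\ell_k$.*

*Proof:* See Appendices B and C. ∎

The case $k=2$ is harmonious coloring [6], [7], and we claim no novelty for it.

**Corollary 3.** *Fix $d$ and $k$. If any two states with a common successor also have a common predecessor, then $M_k=(1+o(1))u_k$. This applies to reversible chains and to random walks on abelian groups.*

*Proof:* An $\mathsf{SFS}(k)$-lumping separates the successors of every state. By assumption it then separates the predecessors too, so it is $k$-injective. Both named classes satisfy $\mathbf A\mathbf A^{\mathsf T}=\mathbf A^{\mathsf T}\mathbf A$, which implies the assumption. ∎

For a reversible chain every walk of length two is closed. By the proof of Proposition 1, $\mathsf{SFS}(k)$ is then equivalent to $\mathsf{SFS}(2)$, and raising the order gains nothing.

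For most regular graphs, leaving the first sample undecoded does help, and the gain can be computed.

**Proposition 4** (Almost All Regular Graphs). *Fix $d\ge2$ and $k$. Let $\mathbf A$ be uniformly distributed on the $N\times N$ zero-one matrices with all row and column sums equal to $d$. With probability tending to one,*

$$M_k=(1+o(1))\big((d-1)\,d^{k-2}N\big)^{1/k}.$$

*Proof:* See Appendix D. ∎

For $d\ge3$, the constant lies strictly between those of $W_{k-1}^{1/k}$ and $W_k^{1/k}$.

## V. A Toy Example

Let $\mathcal X=\mathbb Z_n^2$ with $n\ge4$, so that $N=n^2$. Chain I takes the steps $(1,0)$, $(0,1)$ and $(-1,-1)$ with equal probability. Chain II has $(1,1)$ as its third step instead. The two chains have the same degrees, the same entropy rate and the same numbers $W_k=3^{k-1}N$. The bounds of [1] give $M\ge3$ for both.

Chain I has $6N$ closed walks of length three and no shorter ones. Chain II has no closed walk of length less than $n$. Corollary 3 gives the following asymptotic values of $M_k$.

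| | $k=2$ | $k=3$ | fixed $k\ge4$ |
|---|---|---|---|
| Chain I | $(3N)^{1/2}$ | $(9N)^{1/3}$ | $(6N)^{1/3}$ |
| Chain II | $(3N)^{1/2}$ | $(9N)^{1/3}$ | $(3^{k-1}N)^{1/k}$ |

No order brings Chain I below $(6N)^{1/3}$ symbols. For Chain II and $k=\lceil\log N\rceil$ we have $\ell_k\le6$. By Corollary 2, at most $1152$ symbols then suffice, however large $N$ is.

## VI. Lumping a Lifted $n$-gram Model

In [1], a higher-order model is lifted to a first-order chain on tuples before it is lumped. Let $\mathbf X^{(n)}$ be the chain of overlapping $n$-tuples of a first-order chain $\mathbf X$. For these chains the lower bound of Corollary 2 is asymptotically exact.

**Corollary 4.** *Fix $d$ and $k$, and let $\mathbf X$ have degrees at most $d$. For $n\ge2$, as $W_n\to\infty$,*

$$M_k(\mathbf X^{(n)})=(1+o(1))\max\{W_{n+k-2}^{1/k},\,C_k\},$$

*where the right-hand side refers to $\mathbf X$.*

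*Proof:* Lifting preserves the degree bound and the numbers of closed walks. The maximum is therefore both $\ell_k$ of $\mathbf X^{(n)}$ and $u_k$ of $\mathbf X^{(n-1)}$. Take a $k$-injective lumping of $\mathbf X^{(n-1)}$ from Proposition 3, and apply it to the last $n-1$ entries of each $n$-tuple. Then $k$ outputs determine $n+k-2$ consecutive samples, and these make up the last $k-1$ tuples. ∎

This covers a model of any order that is lifted to tuples longer than its order. For a fixed model whose number of tuples grows with their length, the best $\mathsf{SFS}(2)$-lumping asymptotically reduces that number to its square root.

## VII. Conclusion

Up to terms depending on the degrees, and a logarithmic term in the case of entropy, walks and short cycles determine the compression achievable by $\mathsf{SFS}(k)$-lumpings. For fixed order and bounded degrees, we found the leading constant of the smallest alphabet for four classes of chains.

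For a general chain of bounded degree, our bounds on $M_k$ still differ by a factor of up to $d^{1/k}$. We also do not know how fast $k$ may grow with $N$ in Proposition 3.

## Appendix

### A. Proof of Proposition 2

Choose the values $f(x)\in[m(x)]$ independently and uniformly.

*Critical pairs.* Consider unordered pairs of walks $\mathbf x,\mathbf x'$ of the same length $r\le k$ such that the two walks have no state in common, at least one of them repeats no state, and $D(x_i)=D(x_i')$ and $m(x_i)=m(x_i')$ for all $i$. Call such a pair *critical* if one of the following holds:

- (a) $r=1$, and the two states have a common predecessor or a common successor;
- (b) $r<k$, and there is a transition from the last state of one walk to some state of the other;
- (c) $r<k$, and each walk can be prolonged by one step to a walk that repeats a state;
- (d) $r=k$.

The *bad event* of a critical pair is $f(\mathbf x)=f(\mathbf x')$.

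Suppose two distinct walks of length $k$ have the same image under $g$. We show that a bad event occurs. If the walks agree in some position, there are adjacent positions where they agree and differ, respectively, and this gives type (a).

Otherwise, let $r\ge1$ be maximal such that the prefixes of length $r$ have no state in common and one of them repeats no state. If $r=k$, we have type (d). If $r<k$, the prefixes of length $r+1$ either share a state or both repeat a state. Since $x_{r+1}\ne x_{r+1}'$, the first case gives type (b). The second gives type (c). It thus suffices to avoid all bad events.

*Weights.* Put $L(x)=\max\{D(x),1/q(x)\}$ and $\omega(\mathbf x)=\prod_i1/L(x_i)$. One walk of a critical pair has $r$ distinct states, none of which lies on the other walk. Hence the bad event has probability

$$\prod_{i=1}^r\frac1{m(x_i')}\le64^{-r}\,\omega(\mathbf x')\prod_{i=1}^r\frac1{D(x_i)}. \tag{3}$$

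Since $D$ and $m$ agree along the two walks, (3) holds whichever of them is called $\mathbf x$.

Fix $\mathbf x$. We sum $\omega(\mathbf x')$ over its critical partners. The sum of $1/L$ over the successors, or the predecessors, of any state is at most one. So summing over all one-step extensions, in either direction, never increases the total weight.

- Type (a) contributes at most the sum of the two degrees of $x_1$, hence at most $2D(x_1)$.
- Type (b) contributes at most $2r$. There are $2r$ choices for the direction of the connecting transition and the position at which it ends, and each contributes at most one.
- In type (c), the prolonged partner has $x_i'=x_{i+j}'$ for some $1\le i<i+j\le r+1$. Then $(x_i',\dots,x_{i+j-1}')$ is a closed walk of length $j<k$. By (2), each choice of $(i,j)$ contributes at most one, for a total of at most $\binom{r+1}2$.
- Type (d) contributes at most $D(x_2)$, by (1) and $d^-(x_2')\le D(x_2')=D(x_2)$.

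In all cases, the total is at most $5r^2D(x_s)$, where $s=\min\{r,2\}$.

Next, for every state $v$ and every position $i$,

$$\sum_{\mathbf x\in\mathcal W_r:\;x_i=v}\ \prod_{t\ne s}\frac1{D(x_t)}\le1. \tag{4}$$

To see this, generate a walk outwards from position $i$ by uniform choices of successors and predecessors. Assign to each of the $r-1$ transitions the one of its two positions that is farther from $s$. The number of choices at a transition is at most the value of $D$ at either of its ends. So the product in (4) is at most the probability of generating $\mathbf x$.

*The local lemma.* Give a bad event $E$ of length $r$ the weight $y_E=2^r\Pr(E)$. By (3) and (4), the events involving a given state have total weight at most

$$\sum_{r\ge1}2^r\,64^{-r}\cdot5r^2\cdot r=5\sum_{r\ge1}r^3\,32^{-r}<\frac14 .$$

The event $E$ involves at most $2r$ states. With the product taken over the other bad events sharing a state with $E$, we get

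$$y_E\prod_{E'}(1-y_{E'})\ge y_E\,(3/4)^{2r}\ge\Pr(E).$$

This is the hypothesis of the Lovász local lemma [11, Lemma 5.1.1]. So with positive probability no bad event occurs. ∎

### B. A Packing Lemma

Let $V$ be a finite set of *letters* and $\mathcal W\subseteq V^k$ a set of *words*. The *support* of a word is the set of its letters. For a support $S$, let $\mathcal W_S$ be the set of words with support exactly $S$. Let $\Gamma_S$ be the group generated by the permutations of $S$ that map some word of $\mathcal W_S$ to a word of $\mathcal W_S$.

**Lemma 1.** *For all $k,\Delta$ and $\varepsilon>0$ there is $L_0$ with the following property. Suppose that every letter occurs in at most $\Delta$ words, that $L\ge L_0$, and that*

$$\sum_{S:\,|S|=r}|\Gamma_S|\le L^r\qquad(1\le r\le k), \tag{5}$$

*where the sums run over supports. Then some map from $V$ to at most $(1+\varepsilon)L$ symbols is injective on $\mathcal W$.*

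We use the theorem of Pippenger and Spencer [12], in the form given by Kahn [13]. To our knowledge, its use for harmonious colorings goes back to Edwards [6].

> For all $r$ and $\eta>0$ there are $\gamma>0$ and $m_0$ such that the following holds for $m\ge m_0$. If a hypergraph has edges of size at most $r$, every vertex lies in at most $m$ edges, and every two vertices lie together in at most $\gamma m$ edges, then its edges can be properly colored with at most $(1+\eta)m$ colors.

*Proof of Lemma 1:* Fix $\eta>0$ with $(1+\eta)^6\le1+\varepsilon$. Implied constants depend only on $k,\Delta,\eta$. We first assign random coarse labels that sort the supports into small buckets. We then separate the supports within each bucket.

*Step 1: Types.* Two supports $S,S'$ have the same *type* if a bijection between them carries $\mathcal W_S$ onto $\mathcal W_{S'}$. The number of types is at most a constant $T$.

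For each occurring type $\theta$, fix a representative $S_\theta$ with group $\Gamma_\theta$. For each $S$ of this type, fix such a bijection $\varphi_S:S_\theta\to S$. If there are $n_\theta$ supports of type $\theta$, each of size $r$, put $\alpha_\theta=n_\theta|\Gamma_\theta|/L^r$.

Let $R_0=\lceil T/\eta\rceil$ and $R=R_0+T$. By (5), we can choose sets $I_\theta\subseteq\mathbb Z_R$ of size $\lceil\alpha_\theta R_0\rceil$ that are disjoint for different types of equal size. Then

$$\alpha_\theta R/|I_\theta|\le1+\eta. \tag{6}$$

*Step 2: Coarse labels.* Call two distinct letters *close* if they are joined by a chain of at most four supports, consecutive ones intersecting. A letter is close to at most $K=(k\Delta)^4$ others. Fix an integer $c>K$ with $c/(c-K)\le1+\eta$, and make three random choices.

1. Going through the letters in some order, choose $a(v)\in[c]$ uniformly among the values not taken by earlier close letters. Any $t$ letters receive prescribed values with probability at most $(c-K)^{-t}$. Distinct supports with the same image under $a$ are disjoint.
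2. Given $a$, and independently for each $B\subseteq[c]$, choose $\tau_B:V\to\mathbb Z_R$ uniformly subject to $\sum_{v\in S}\tau_B(v)\in I_\theta$ for every support $S$ with $a(S)=B$, where $\theta$ is the type of $S$. These constraints concern disjoint sets. The restriction of $\tau_B$ to a set containing none of them entirely is uniform.
3. Independently, choose each $\rho(v)$ uniformly in $[\nu]$, where $\nu=\lfloor L/\ln^2L\rfloor$.

The *label* of $v$ is $b(v)=(a(v),(\tau_B(v))_B,\rho(v))$. There are $\Lambda=cR^{2^c}\nu$ possible labels, and $\sigma:=L/\Lambda=\Theta(\ln^2L)$. The map $b$ is injective on each support $S$, and the set $b(S)$ determines the type of $S$.

The *key* of a support $S$ of type $\theta$ consists of $\theta$ and the coset $\{b\circ\varphi_S\circ\pi:\pi\in\Gamma_\theta\}$. Supports with equal keys form a *bucket*. They have the same set of labels and are therefore disjoint.

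Suppose that $w\in\mathcal W_S$ and $w'\in\mathcal W_{S'}$ satisfy $b(w)=b(w')$. Then $S$ and $S'$ have the same type $\theta$. The permutation $(b\circ\varphi_{S'})^{-1}\circ b\circ\varphi_S$ maps $\varphi_S^{-1}(w)$ to $\varphi_{S'}^{-1}(w')$, so it lies in $\Gamma_\theta$. Hence

$$b(w)=b(w')\ \Longrightarrow\ S\text{ and }S'\text{ lie in the same bucket.} \tag{7}$$

*Step 3: Buckets are small and nearly disjoint.* Call a support *minimal* if it contains no other support. Fix a possible key, with type $\theta$ of size $r$ and with set $B$ of $a$-values. Let $Z$ be the number of minimal supports that receive this key.

Consider $t$ disjoint minimal supports $S_1,\dots,S_t$ of type $\theta$, with union $U$. There are $|\Gamma_\theta|^t$ labelings of $U$ that give all of them this key. Condition on an outcome of $a$ that agrees with one of these labelings.

A support $S'\subseteq U$ meets some $S_i$. Since $a$ is injective on $S'\cup S_i$ and $a(S')\subseteq B=a(S_i)$, we have $S'\subseteq S_i$, and so $S'=S_i$. Thus $\tau_{B'}$ is uniform on $U$ for every $B'\ne B$. The function $\tau_B$ takes prescribed values on $U$ with probability at most $(R^{1-r}/|I_\theta|)^t$. Altogether, all $t$ supports receive the key with probability at most $p^t$, where

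$$p=|\Gamma_\theta|\,(1+\eta)^r\Lambda^{-r}R/|I_\theta|.$$

By (6), $n_\theta p\le z:=(1+\eta)^{r+1}\sigma^r$. Hence $\mathbb E\binom Zt\le z^t/t!$ for all $t$, and $\mathbb E(1+\eta)^Z\le e^{\eta z}$. Markov's inequality gives

$$\Pr\big(Z\ge(1+\eta)z\big)\le e^{-\Omega(\ln^2L)}.$$

There are at most $T\Lambda^k$ keys. So with probability $1-o(1)$, we have $Z<(1+\eta)z$ for all of them.

Next, call the union of two distinct intersecting supports a *cluster*. There are $O(L^{s-1})$ clusters of size $s$. Indeed, one of the two supports has size less than $s$, and it meets at most $k\Delta$ others. The letters of one cluster, or of two intersecting clusters, are pairwise close. So $b$ is injective on each cluster, and distinct clusters with the same label set are disjoint.

Using $\rho$ alone, a given set of $s<2k$ labels is the label set of at least $2k+1$ clusters with probability at most

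$$\big(O(L^{s-1})\,s!\,\nu^{-s}\big)^{2k+1}=L^{-2k-1+o(1)}.$$

For large $L$ there are at most $L^{2k}$ such sets. So with probability $1-o(1)$, every label set belongs to at most $2k$ clusters.

Fix $b$ with both properties, and put $m=\lceil(1+\eta)^4\sigma\rceil$. For large $L$ we obtain two facts.

- (i) A bucket of supports of size $r$ has at most $(1+\eta)^{r+2}\sigma^r+2k\le m^r$ members, because non-minimal supports are clusters.
- (ii) At most $4k^2$ letters are covered by both of two different buckets. Such a letter lies in a cluster whose label set is the union of the label sets of the two buckets.

*Step 4: Fine labels.* By (i), we can give each support $S$ a provisional vector $\mathbf z_S\in[m]^{b(S)}$ such that the vectors within each bucket are distinct. Different supports may propose different values for the same letter. We remove these disagreements one label $y$ at a time, changing only the $y$-entries and keeping the vectors within each bucket distinct.

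For a support $S$ with $y\in b(S)$, its *context* consists of its bucket and its current vector with the $y$-entry deleted. The $y$-entries still lie in $[m]$, so at most $m$ supports share a context.

Form a hypergraph with one edge for each letter $v$ with $b(v)=y$. This edge consists of a private vertex and the contexts of all supports containing $v$. Edges have size at most $\Delta+1$, and degrees are at most $m$. Two contexts in one edge belong to different buckets. By (ii), they lie together in at most $4k^2$ edges.

The Pippenger–Spencer theorem gives a proper edge coloring with colors in $[\lfloor(1+\eta)m\rfloor]$. Let $f(v)$ be the color of the edge of $v$, and set $\mathbf z_S(y):=f(v)$ for all supports $S\ni v$. Within a bucket, supports with different contexts keep different vectors. Supports with the same context are disjoint, and the edges of their letters with label $y$ intersect. So they receive different $y$-entries.

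After all labels are processed, $\mathbf z_S(b(v))=f(v)$ whenever $v\in S$. Put $g=(b,f)$, and suppose $g(w)=g(w')$. By (7), the supports of $w$ and $w'$ lie in the same bucket. They have the same vector, so they are equal. Since $b$ is injective on this support, $w=w'$. Finally, $g$ takes at most $\Lambda(1+\eta)m\le(1+\eta)^6L$ values. ∎

### C. Proof of Proposition 3

We apply Lemma 1 to $\mathcal W=\mathcal W_k$, with $\Delta=kd^{k-1}$. Note that $u_k\ge N^{1/k}\to\infty$. For a support $S$ of size $r$, consider the subgraph induced by $S$.

1. It may contain a cycle of length less than $r$. At most $\sum_{j<r}\operatorname{tr}\mathbf A^j=O(u_k^{r-1})$ states lie on such cycles. These supports therefore contribute $O(u_k^{r-1})$ to (5).
2. Its shortest cycle may have length $r$. Any further transition within $S$ would create a shorter cycle, so there is none. Then $\mathcal W_S$ consists of the $r$ walks along the cycle, and $\Gamma_S$ of the $r$ rotations.
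3. It may be acyclic. Then $r=k$. An acyclic graph has at most one walk through all its vertices, so $|\mathcal W_S|=|\Gamma_S|=1$.

In the last two cases $|\Gamma_S|=|\mathcal W_S|$. Together they contribute at most $\operatorname{tr}\mathbf A^r$ if $r<k$, and at most $W_k$ if $r=k$. Hence, for every $\varepsilon>0$ and large $N$, condition (5) holds with $L=(1+\varepsilon)u_k$. ∎

### D. Proof of Proposition 4

Write $\mathrm{Out}(U)$ for the set of successors of states in $U$. For an $\mathsf{SFS}(k)$-lumping $g$, the word $g(\mathbf x)$ and the tuple $(g(x_1),x_2,\dots,x_k)$ determine each other. On a $d$-regular graph this gives

$$|g(\mathcal W_k)|=d^{k-2}\sum_{y}|\mathrm{Out}(g^{-1}[y])|. \tag{8}$$

We use the configuration model, which matches $d$ outgoing and $d$ incoming stubs per state uniformly at random (see [15] for the method). With probability bounded away from zero it has no parallel transitions, and it is then uniform. The expected number of cycles of any fixed length in its underlying undirected multigraph is bounded.

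*Lower bound.* Fix $0<\varepsilon<1$. For $1\le u\le N/d$, put $w=\lfloor(d-1-\varepsilon)u\rfloor$. The probability that some $u$-set has at most $w$ successors is at most

$$\binom Nu\binom Nw\Big(\frac wN\Big)^{du}\le\Big(e^dd^2\,(u/N)^{\varepsilon}\Big)^u.$$

For a small constant $\gamma>0$, the sum of these bounds over $u\le\gamma N$ tends to zero. So with probability tending to one, $|\mathrm{Out}(U)|\ge(d-1-\varepsilon)|U|$ whenever $|U|\le\gamma N$.

Let $g$ be $\mathsf{SFS}(k)$. We may assume $M^k\le d^{k-1}N$, since otherwise there is nothing to prove. Different states of $g^{-1}[y]$, placed second in a walk, give different words with second letter $y$. Hence $|g^{-1}[y]|\le M^{k-1}=o(N)$, and (8) yields

$$M^k\ge(d-1-\varepsilon)\,d^{k-2}N.$$

*Upper bound.* We first merge states into blocks of bounded size and then apply Lemma 1. Fix $s\ge2$. Call a state *good* if the ball of radius $10ks$ around it induces a tree in the underlying multigraph. With probability tending to one, all but $O(\ln N)$ states are good.

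Let $F$ be the graph joining two states if they have a common successor. Let $F'$ be the bipartite graph with an out-copy and an in-copy of each state, and one edge per transition. Every component of $F$ corresponds to a $d$-regular component of $F'$, which contains a cycle because $d\ge2$. So components of $F$ with fewer than $s$ states contain no good state.

Take a maximal family of disjoint $F$-connected $s$-sets, called seeds. In each component with at least $s$ states, attach every state to its nearest seed, breaking ties by a fixed order of the seeds. By maximality, the distance to that seed is less than $s$. The resulting blocks are $F$-connected, have at least $s$ states, and have $F$-diameter less than $3s$.

Split every block that contains a non-good state into singletons, and make all remaining states singletons too. This defines a lumping $h$ with at most $N/s+O(\ln N)$ blocks, all of bounded size. Each block $U$ is $F$-connected, so

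$$|\mathrm{Out}(U)|\le(d-1)|U|+1. \tag{9}$$

We claim that $h$ is $\mathsf{SFS}(2)$, and hence $\mathsf{SFS}(k)$. Suppose that walks $(x_1,x_2)$ and $(x_1',x_2')$ have the same image and $x_2\ne x_2'$. Then $x_2$ is good. In $F'$, the out-copies of $x_2$ and $x_2'$ are joined by a path of length at most $6s$. Their in-copies are joined by a path of length at most $6s+2$, through the block of $x_1$. Both paths give trails from $x_2$ to $x_2'$ in the tree around $x_2$. One starts with a transition leaving $x_2$, the other with a transition entering it. This is impossible in a tree.

Now let $\mathcal W=h(\mathcal W_k)$. Every letter occurs in boundedly many words. By (8) and (9),

$$|\mathcal W|\le d^{k-2}(d-1+1/s)N+O(\ln N).$$

Let $S$ be the support of $h(\mathbf x)$, where $x_1$ is good. The blocks in $S$ and their successors lie in the tree around $x_1$. On this tree, define a height that increases by one along each transition. It is constant on each block in $S$, because blocks are $F$-connected. So $S$ consists of $k$ blocks with consecutive heights, and a word with support $S$ must list them in increasing order. Thus $|S|=k$ and $|\Gamma_S|=1$.

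There are only $O(\ln N)$ other supports. For large $N$, condition (5) therefore holds with $L^k=d^{k-2}(d-1+2/s)N$. Lemma 1 gives a map $g$ with $(1+o(1))L$ values that is injective on $\mathcal W$. The composition $g\circ h$ is $\mathsf{SFS}(k)$. Since $s$ is arbitrary, the upper bound follows. ∎
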